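# THE SMALLEST ERROR SERIES FOR ESTIMATORS OF THE CONDITIONAL DISTRIBUTION WITH QUASI-ASSOCIATED FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** An estimator $T_n$ of the conditional distribution function converges almost completely when $\sum_n\mathbb P(|T_n-F^x(y)|\ge\varepsilon)$ is finite for every $\varepsilon>0$. We determine how small this series can be made, over all estimators, as $\varepsilon\to0$. The covariate is Hilbert-valued, with a known Gamma-varying small ball probability. The conditional distribution belongs to a known Hölder class with exponents at most one, and the data are quasi-associated, with covariance coefficients bounded by a fixed multiple of $e^{-\alpha m}$ at lag $m$. Under a joint small ball condition, the least sum of worst-case error probabilities is equivalent to $N(\varepsilon)/4$, for an explicit function $N$. If the estimator may not depend on $\varepsilon$, the optimal constant in the upper limit rises from $1/4$ to $1/e$. For a Gaussian covariate written in its eigenbasis, removing the joint small ball condition multiplies both answers by $\alpha^{-1}\log N(\varepsilon)$.

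**Keywords:** almost complete convergence, minimax lower bound, small ball probability, quasi-associated data.

## 1. Introduction

Consistency in nonparametric functional statistics is usually stated as almost complete convergence. Ferraty, Laksaci, and Vieu (2006) proved it for a kernel estimator of the conditional distribution. Hamri, Dib, and Rabhi (2022) studied that estimator under quasi-association, a notion due to Bulinski and Suquet (2001) and extended to Hilbert spaces by Douge (2010). Such results say that a series of error probabilities is finite. The sum of the series is the expected number of sample sizes at which the estimator misses its target by at least $\varepsilon$, so it measures how much room for improvement remains.

For the mean of independent, identically distributed variables with variance $\sigma^2$, Hsu and Robbins (1947) proved that the series is finite, and Heyde (1975) proved that it is equivalent to $\sigma^2/\varepsilon^2$. Hjort and Fenstad (1992) found limit laws for the number of misses, including for kernel density estimators on the line, and an optimality property of maximum likelihood in parametric models. For functional covariates, minimax rates were obtained by Mas (2012), Chagny and Roche (2014), and Meister (2016). Gaïffas (2005) treated Gamma-varying designs on the line.

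These rates do not determine the order of the series. For Brownian curves and a Lipschitz model, the optimal error is of order $(\log n)^{-1/2}$, and multiplying it by a constant raises the series to a power. An equivalent of the series requires the error up to $o((\log n)^{-3/2})$.

This paper finds the minimax equivalent of the series. To our knowledge this is new even for independent functional data. We also measure the effect of two hypotheses of Hamri et al. (2022). For Gaussian covariates in our model, their joint small ball condition is worth exactly a factor $\alpha^{-1}\log N(\varepsilon)$. Their bandwidth conditions force the series of their estimator above $N(\kappa\varepsilon)$, for every fixed $\kappa>0$ and all small $\varepsilon$.

Several tools are borrowed. Triangular weights, and cones as least favourable functions, come from the minimax theory of linear functionals (Sacks and Ylvisaker, 1978; Donoho, 1994). The lower bounds start from Le Cam's two-point method. Blocks are decoupled by the characteristic function argument of Newman (1980).

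## 2. The model

Let $Z_i=(X_i,Y_i)$ be square integrable and distributed as $(X,Y)$, with values in $\mathcal H\times\mathbb R$. Here $\mathcal H$ is a separable real Hilbert space, and $X^1,X^2,\dots$ are the coordinates of $X$ in a fixed orthonormal basis. We fix the law $\mu$ of $X$, a point $(x,y)$, and constants $L>0$ and $b_1,b_2\in(0,1]$. The target is $\theta=F^x(y)$. Put

$$R=L\|X-x\|^{b_1},\qquad G(r)=\mathbb P(R\le r),\qquad N(\varepsilon)=\frac1{2\,\mathbb E(\varepsilon-R)_+^2}.$$

The small ball probability is $\phi_x(h)=G(Lh^{b_1})$. The estimator studied by Hamri et al. (2022) is

$$\hat F^x(y)=\frac{\sum_{i\le n}K(\|X_i-x\|/h_K)\,H((y-Y_i)/h_H)}{\sum_{i\le n}K(\|X_i-x\|/h_K)},\tag{1}$$

where $H$ is a distribution function, and $K$ lies between two positive constants on $[0,1]$ and vanishes elsewhere. Throughout, $0/0=0$.

A general estimator is any sequence $T=(T_n)$ of measurable functions $T_n(Z_1,\dots,Z_n)$. For the classes of laws $\mathcal P_0$ and $\mathcal P_1$ defined below, let

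$$q_n(\varepsilon)=\sup_{P\in\mathcal P_j}P(|T_n-\theta|\ge\varepsilon),\qquad Q_j(T,\varepsilon)=\sum_{n\ge1}q_n(\varepsilon),$$

$$M_j(T,\varepsilon)=\sup_{P\in\mathcal P_j}\sum_{n\ge1}P(|T_n-\theta|\ge\varepsilon).$$

Thus $Q_j$ is the series that defines uniform almost complete convergence, and $M_j\le Q_j$ is the largest expected number of misses.

## 3. Assumptions

**Definition 3.1.** The sequence $(Z_i)$ is quasi-associated if, for every $d\ge1$, the vectors $V_i=(X_i^1,\dots,X_i^d,Y_i)$ satisfy

$$|\mathrm{Cov}(f(V_I),g(V_J))|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{k\in J}\sum_{l,l'=1}^{d+1}|\mathrm{Cov}(V_i^l,V_k^{l'})|$$

for all disjoint finite sets $I,J$ and all bounded $f,g$ that are Lipschitz for the $\ell^1$ norm.

Let $\lambda_{ik}$ be the limit of the innermost sum as $d\to\infty$, and let $\lambda_m=\sup_i\sum_{k:|k-i|\ge m}\lambda_{ik}$. Projection and dominated convergence give, as in Douge (2010),

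$$|\mathrm{Cov}(f(Z_I),g(Z_J))|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{k\in J}\lambda_{ik}\tag{2}$$

for bounded functions that are Lipschitz for the norm $\sum_i(\|x_i\|+|y_i|)$.

Fix $\alpha>0$, $C_0\ge1$, and neighbourhoods $\mathcal N_x$ of $x$ and $\mathcal S$ of $y$.

**(A1)** $G(r)>0$ for $r>0$, and there is a positive nondecreasing function $w(r)=o(r)$, defined near zero, such that
$$\lim_{r\to0}\frac{G(r+tw(r))}{G(r)}=e^t\qquad\text{for all }t\in\mathbb R.$$

**(A2)** $|F^{x_1}(y_1)-F^{x_2}(y_2)|\le L(\|x_1-x_2\|^{b_1}+|y_1-y_2|^{b_2})$ on $\mathcal N_x\times\mathcal S$.

**(A3)** The sequence $(Z_i)$ is quasi-associated, and $\lambda_m\le C_0e^{-\alpha m}$ for $m\ge1$.

**(A4)** $\mathbb P(R_i\le r,R_k\le r)\le C_0G(r)^2$ for all $i\ne k$ and $r>0$.

**(A5)** $\mathcal H$ is infinite-dimensional, and $X^1,X^2,\dots$ are independent centred Gaussian variables with positive variances.

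Conditions (A2), (A3) and (A4) correspond to (H2), (H5) and (H6) of Hamri et al. (2022), with the constants fixed. Let $\mathcal P_1$ consist of the laws with $X_i\sim\mu$ that satisfy (A2) and (A3). Let $\mathcal P_0$ be the subclass that also satisfies (A4).

Condition (A1) is Gamma variation, which Mas (2012) established for centred balls under a wide class of designs. The next statement also covers shifted Gaussian balls.

**Proposition 3.1.** *Assume (A5). If $b_1=1$, then (A1) holds at every $x\in\mathcal H$. For any $b_1\in(0,1]$, it holds at every $x$ in the Cameron–Martin space of $\mu$.*

Below, $\Phi$ is the standard normal distribution function. The letter $C$ denotes constants that do not depend on $n$, on the radius, or on the law within the class.

## 4. Main results

**Theorem 4.1.** *Under (A1), as $\varepsilon\to0$,*
$$\inf_TM_0(T,\varepsilon)\sim\inf_TQ_0(T,\varepsilon)\sim\frac{N(\varepsilon)}4,\qquad\text{and}\qquad\inf_T\limsup_{\varepsilon\to0}\frac{Q_0(T,\varepsilon)}{N(\varepsilon)}=\frac1e.$$
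*The lower bounds already hold for independent observations.*

**Theorem 4.2.** *Under (A1) and (A5), as $\varepsilon\to0$,*
$$\inf_TM_1(T,\varepsilon)\sim\inf_TQ_1(T,\varepsilon)\sim\frac{N(\varepsilon)\log N(\varepsilon)}{4\alpha},\qquad\text{and}\qquad\inf_T\limsup_{\varepsilon\to0}\frac{Q_1(T,\varepsilon)}{N(\varepsilon)\log N(\varepsilon)}=\frac1{e\alpha}.$$
*The lower bounds already hold for strictly stationary sequences. The upper bounds do not need (A5).*

In the first assertion of each theorem, the estimator may be tuned to $\varepsilon$. In the second, one estimator must serve for all $\varepsilon$, as almost complete convergence requires. This costs a factor $4/e$.

For example, take Brownian motion in $L^2[0,1]$, with $x=0$ and $L=b_1=1$. The classical formula $G(r)\sim4\pi^{-1/2}re^{-1/(8r^2)}$ gives $w(r)=4r^3$ and
$$N(\varepsilon)\sim\frac{\sqrt\pi}{256}\,\varepsilon^{-7}e^{1/(8\varepsilon^2)}.$$

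**Proposition 4.1.** *Assume (A1). Suppose that $h_K,h_H\to0$, $n\phi_x(h_K)\to\infty$ and $h_K^{2b_1}n\phi_x(h_K)\to0$. There is a law in $\mathcal P_0$, with independent observations, under which the estimator (1) satisfies*
$$\sum_n\mathbb P(|\hat F^x(y)-\theta|\ge\varepsilon)\ge N(\kappa\varepsilon)$$
*for every fixed $\kappa>0$ and all sufficiently small $\varepsilon$.*

These bandwidth conditions follow from (H7) of Hamri et al. (2022). If $\log N(\varepsilon)\sim c\varepsilon^{-\tau}$ with $c,\tau>0$, the series then exceeds every power of its optimal value.

**The estimators.** For a small radius $r$, write $w=w(r)$, $G=G(r)$, $N=N(r)$, and
$$\omega=\min\{(w\log N)^{-1},\,r/w\}^{1/4}.$$
Lemma 4.1 shows that $\omega\to\infty$. Let $H$ be the uniform distribution function on $[-1,1]$. For fixed $t\ge0$, put
$$U_i=\frac{r-R_i}w,\qquad K_{t,i}=\min\{(U_i-t)_+,\omega\},\qquad H_i=H\Big(\frac{y-Y_i}{w^{2/b_2}}\Big),\qquad\tilde F_t=\frac{\sum_{i\le n}K_{t,i}H_i}{\sum_{i\le n}K_{t,i}}.$$

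Cut $\{1,\dots,n\}$ alternately into long blocks of length $\ell=\lceil\omega^2\log N\rceil$ and short blocks of length $\ell'=\lceil\omega\log N\rceil$. The last block may be incomplete. For a block $I$ and $\beta\in[0,1]$, let
$$\hat B_{t,I}=\frac{\sum_{i\in I}K_{t,i}(H_i-\tilde F_t)}{w\sum_{i\le n}K_{t,i}},\qquad\hat v(\beta)=\sum_{I\text{ long}}\big((1-\beta)\hat B_{0,I}+\beta\hat B_{t,I}\big)^2.$$

Put $N_0=N$ and $N_1=\alpha^{-1}N\log N$. Near zero, both functions are continuous and strictly decreasing, and they tend to infinity. For the class $\mathcal P_j$, define $r_n$ by $N_j(r_n)=n$ and take $r=r_n$. For $t>0$, put $v_t=2+2/t$ and
$$\hat\beta=\sup\{\beta\in[0,1]:\hat v(\beta)\le v_t\},\qquad T_n^{(t)}=(1-\hat\beta)\tilde F_0+\hat\beta\tilde F_t,$$
with $\sup\emptyset=0$. Finitely many initial terms may be defined arbitrarily. When the noise is below its worst level, this rule spends the spare variance on reducing the bias.

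The theorems rest on three intermediate results, in which $j\in\{0,1\}$.

**Lemma 4.1.** *Under (A1), the following hold as $r\to0$.*

*(a) $G(r-sw)\le2e^{-s/2}G$ for all $s\ge0$. Given $R\le r$, the variable $U=(r-R)/w$ converges, with all its moments, to a standard exponential variable. In particular, $N\sim1/(4Gw^2)$.*

*(b) $N_j(r+tw)/N_j(r)\to e^{-t}$, locally uniformly in $t$.*

*(c) $N_j(r)/N_j(\varepsilon)\le\exp\{2+2(\varepsilon-r)/w(r)\}$ whenever $r\le\varepsilon$ and $\varepsilon$ is small.*

*(d) $w\log N\to0$ and $w=G^{o(1)}$. Hence $N_j=G^{-1+o(1)}$.*

**Lemma 4.2.** *Assume (A1), and also (A5) if $j=1$. For small $\rho$ there are stationary laws $P_\pm\in\mathcal P_j$ with $\theta=\frac12\pm\rho$, with independent observations if $j=0$, that have the following property. If $\rho\to0$ and $n/N_j(\rho)\to u\in(0,\infty)$, the laws $P_\pm^n$ of the first $n$ observations satisfy*
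$$\liminf\int\min(dP_+^n,dP_-^n)\ge2\Phi(-\sqrt{2u}),\qquad\liminf\int\sqrt{dP_+^n\,dP_-^n}\ge e^{-u}.$$

**Lemma 4.3.** *Assume (A1), and fix $t>0$. In (a) and (b), let $\varepsilon\to0$ and $n/N_j(\varepsilon)\to u=e^z$.*

*(a) For $\tilde F_0$ with $r=\varepsilon$, we have $\limsup q_n(\varepsilon)\le\Phi(-\sqrt{2u})$.*

*(b) For $T^{(t)}$, we have $\limsup q_n(\varepsilon)\le\Phi(-(z+2)/\sqrt{v_t})+\mathbb 1\{z\le-2-t\}$.*

*(c) For $T^{(t)}$, all small $\varepsilon$ and all $n\ge N_j(\varepsilon)$, we have $q_n(\varepsilon)\le C(N_j(\varepsilon)/n)^2$.*

**Proof of Theorems 4.1 and 4.2.** We use the identity
$$\frac{Q_j(T,\varepsilon)}{N_j(\varepsilon)}=\int_0^\infty q_{\lceil uN_j(\varepsilon)\rceil}(\varepsilon)\,du.\tag{3}$$

*Upper bounds.* By Lemma 4.3(c), the integrand for $T^{(t)}$ is at most $C\min(1,u^{-2})$. The reverse Fatou lemma and part (b) give
$$\limsup_{\varepsilon\to0}\frac{Q_j(T^{(t)},\varepsilon)}{N_j(\varepsilon)}\le\int_{\mathbb R}e^z\,\Phi\Big(-\frac{z+2}{\sqrt{v_t}}\Big)dz+e^{-2-t}=e^{-1+1/t}+e^{-2-t}.$$
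This tends to $1/e$ as $t\to\infty$.

When $\varepsilon$ is known, use $\tilde F_0$ with $r=\varepsilon$ for $n\le u_0N_j(\varepsilon)$, and use $T^{(1)}$ afterwards. By parts (a) and (c), the upper limit of (3) is at most
$$\int_0^\infty\Phi(-\sqrt{2u})\,du+\frac C{u_0}=\frac14+\frac C{u_0}.$$
Let $u_0\to\infty$.

*The lower bound $1/4$.* Apply Lemma 4.2 with $\rho=\varepsilon$. An estimator misses under $P_+$ when $T_n\le\frac12$, and under $P_-$ otherwise. Hence
$$M_j(T,\varepsilon)\ge\frac12\sum_n\int\min(dP_+^n,dP_-^n).$$
Write this sum as in (3). By Fatou's lemma the right side is at least $(\frac14-o(1))N_j(\varepsilon)$, and it does not depend on $T$.

*The lower bound $1/e$.* Suppose that $Q_j(T,\varepsilon)\le cN_j(\varepsilon)$ for all small $\varepsilon$. Define $\varepsilon(s)$ by $N_j(\varepsilon(s))=e^s$, and fix $z_0>1$. By Lemma 4.1(b), uniformly for $|z|\le z_0$,
$$\varepsilon(\log n+z)=r_n-(z+o(1))\,w(r_n).$$

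Take $P_\pm$ with $\rho=r_n$, and let $S=(T_n-\frac12)/w(r_n)$. At tolerance $\varepsilon(\log n+z)$, a miss occurs under $P_+$ if $S\le z-o(1)$, and under $P_-$ if $-S\le z-o(1)$. Let $\bar S$ be $S$ truncated to $[-z_0,z_0]$. Since
$$\int_{-z_0}^{z_0}e^{-z}\mathbb 1\{S\le z\}\,dz=e^{-\bar S}-e^{-z_0},$$
we obtain
$$\begin{aligned}\int_{-z_0}^{z_0}e^{-z}q_n(\varepsilon(\log n+z))\,dz&\ge\tfrac12\big(\mathbb E_+e^{-\bar S}+\mathbb E_-e^{\bar S}\big)-e^{-z_0}-o(1)\\&\ge\int\sqrt{dP_+^n\,dP_-^n}-e^{-z_0}-o(1)\\&\ge e^{-1}-e^{-z_0}-o(1).\end{aligned}$$
The second step is the arithmetic–geometric mean inequality.

Now average over the tolerance, substituting $s=\log n+z$ in the $n$th term. As $s_0\to\infty$,
$$cs_0\ge\int_{s_0}^{2s_0}e^{-s}Q_j(T,\varepsilon(s))\,ds\ge\big(e^{-1}-e^{-z_0}-o(1)\big)\sum_{s_0+z_0\le\log n\le2s_0-z_0}\frac1n.$$
The last sum is equivalent to $s_0$. Therefore $c\ge e^{-1}-e^{-z_0}$, and $z_0$ is arbitrary. ∎

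## 5. Proof of technical lemmas

We begin with a result on block sums. Let $r\to0$ and $n/N_j(r)\to u\in(0,\infty)$, and let the law vary arbitrarily in $\mathcal P_j$. Call a function $\psi$ on $\mathcal H\times\mathbb R$, which may depend on $r$ and on the law, *admissible* if it vanishes for $R>r$ and
$$|\psi|\le C\omega,\qquad\mathrm{Lip}(\psi)\le w^{-C},\qquad\mathbb E\psi^2\le(\sigma^2+o(1))G$$
for some constant $\sigma$. Write
$$B_I(\psi)=\frac1{nGw}\sum_{i\in I}(\psi(Z_i)-\mathbb E\psi),\qquad S(\psi)=B_{\{1,\dots,n\}}(\psi),\qquad v_n(\psi)=\sum_{I\text{ long}}\mathrm{Var}\,B_I(\psi).$$

**Lemma 5.1.** *Assume (A1), and let $\psi$ be admissible.*

*(a) $\limsup v_n(\psi)\le4\sigma^2/u$.*

*(b) If $v_n(\psi)\to v$, then $S(\psi)\Rightarrow\mathcal N(0,v)$, and $\sum_{I\text{ long}}B_I(\psi)^2\to v$ in probability.*

*(c) For every fixed $c>0$ and all small $r$, we have $\mathbb P(|S(\psi)|\ge z)\le C(e^{-cz}+n^{-3})$ for all $z\ge0$.*

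**Proof of Lemma 4.1.** (a) For $s\le r$ and small $r$, monotonicity of $w$ and (A1) give $G(s-w(r))\le e^{-1/2}G(s)$. Iteration gives the tail bound. Together with (A1), it implies the convergence of moments.

(b) Put $r'=r+tw(r)$. Then $G(r'+w(r'))/G(r')\to e$, while $G(r'+sw(r))/G(r')\to e^s$ for each $s$. Since $G$ is monotone, $w(r')/w(r)\to1$. The claim follows from (a), and it is locally uniform because $N_j$ is monotone.

(c) For $r\le s\le\varepsilon$, part (b) gives $N_j(s+w(r))\ge N_j(s+w(s))\ge e^{-2}N_j(s)$. Iterate this $\lceil(\varepsilon-r)/w(r)\rceil$ times.

(d) By (c), $\limsup w\log N\le2\varepsilon$ for every small $\varepsilon$. Next, fix $\eta>0$. Below some $r_*>0$, the step $s\mapsto s+w(s)$ multiplies $G$ by at least $2$ and $w$ by at most $2^\eta$. Starting from $r$, it passes $r_*$ within $\log_2(1/G(r))$ steps. Hence $w(r)\ge w(r_*)G(r)^\eta$. ∎

**Proof of Lemma 5.1.** (a) We claim that, uniformly over long and short blocks,
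$$\mathrm{Var}\sum_{i\in I}\psi(Z_i)\le|I|\,\frac{N_j}N\,(\sigma^2+o(1))\,G.\tag{4}$$

For $j=0$, (A4) bounds each covariance between distinct terms by $C\omega^2G^2$. Since $\ell\omega^2G\to0$ by Lemma 4.1(d), (4) follows.

For $j=1$, fix $\eta>0$ and split $I$ into residue classes modulo $m=\lceil(1+\eta)\alpha^{-1}\log(1/G)\rceil$. By (2), the covariances of one term with the other terms of its class sum to at most $w^{-C}\lambda_m\le G^{1+\eta-o(1)}=o(G)$. By the Cauchy–Schwarz inequality, the total variance is at most $m$ times the sum of the variances of the classes. As $\eta$ is arbitrary, (4) follows.

Since $4NGw^2\to1$, (4) gives $\mathrm{Var}\,B_I\le(|I|/n)(4\sigma^2/u+o(1))$. This proves (a). It also shows that the variances of the short blocks have sum $o(1)$.

(b) Since $nGw^2$ is bounded below,
$$\max_I|B_I|\le C\ell\omega w\le C/\omega\to0.\tag{5}$$
Let $S'$ be the sum of the $B_I$ over all long blocks, or over all short blocks. Let $S^*$ be the corresponding sum of independent copies. Blocks of the same type are at distance at least $\ell'$, and $\ell'/\log n\to\infty$. Apply (2) to real and imaginary parts, adding one block at a time. This gives
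$$|\mathbb Ee^{\mathrm i\tau S'}-\mathbb Ee^{\mathrm i\tau S^*}|\le4\tau^2w^{-C}n\lambda_{\ell'}\le\tau^2n^{-3},\qquad\tau\in\mathbb R.\tag{6}$$
The normal limit follows from (5), (6) and Lindeberg's theorem. Moreover, by (2) and (5),
$$\mathrm{Var}\sum_{I\text{ long}}B_I^2\le C\omega^{-2}v_n(\psi)+w^{-C}n\lambda_{\ell'}\to0.$$

(c) By (5) and the variance bound, $\mathbb Ee^{\pm2cS^*}\le C$. The formula
$$\Phi(s)=\frac12+\frac1\pi\int_0^\infty\frac{\sin\tau s}\tau\,e^{-\tau^2/2}\,d\tau$$
and (6) show that
$$\mathbb P(\pm S'\ge z)\le2\,\mathbb E\Phi(\pm S'-z)\le2\,\mathbb E\Phi(\pm S^*-z)+n^{-3}\le Ce^{-2cz}+n^{-3}.$$
The last step uses $\Phi(s)\le e^{2cs+2c^2}$. Apply this bound at $z/2$ to both types of block. ∎

**Proof of Lemma 4.2.** Put $\gamma=(\rho-R)_+$ and $a=L^{-1/b_2}$, with $\rho\le\frac14$. Define laws $\pi_\pm$ on $\mathcal H\times\mathbb R$ as follows. The covariate has law $\mu$. Given $X$, the response is uniform on $[y-a,y]$ with probability $\frac12\pm\gamma$, and uniform on $(y,y+a]$ otherwise.

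The function $\gamma$ is $b_1$-Hölder with constant $L$, and $\min(1,|s|/a)\le L|s|^{b_2}$. Hence (A2) holds, and $\theta=\frac12\pm\rho$. Let $\pi_0$ be the law obtained with $\gamma=0$.

*Step 1: the case $j=0$.* Take independent observations from $\pi_\pm$. The log-likelihood ratio $\mathcal L$ is a sum of $n$ independent copies of
$$(2\cdot\mathbb 1\{Y\le y\}-1)\log\frac{1+2\gamma}{1-2\gamma}.$$
These terms are $O(\rho)$. Under $P_+$, their mean is $(8+o(1))\mathbb E\gamma^2$ and their variance is $(16+o(1))\mathbb E\gamma^2$. Since $n\mathbb E\gamma^2\to u/2$, we have $\mathcal L\Rightarrow\mathcal N(4u,8u)$. The two integrals in the lemma equal $\mathbb E_+\min(1,e^{-\mathcal L})$ and $\mathbb E_+e^{-\mathcal L/2}$. Fatou's lemma gives both bounds.

*Step 2: the construction for $j=1$.* Visits to the ball $\{R\le\rho\}$ will occur in runs of length $m$, and each run will carry the information of one observation. A small perturbation outside the ball will make the sequence quasi-associated. Write
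$$G=G(\rho),\qquad\Lambda=\log(1/G),\qquad m=\lfloor(\Lambda-6\log\Lambda)/\alpha\rfloor,\qquad\delta=G\Lambda^2.$$
Define $p$ by $1-(1-p)^m=G$, so that $p\sim G/m$.

Cut the ball into $\lceil1/G\rceil$ concentric shells of equal $\mu$-mass. A *cell* is the product of a shell with $(-\infty,y]$ or with $(y,\infty)$. Let $\nu=\pi_\pm(\,\cdot\mid R>\rho)$. This law does not depend on the sign, and it makes $X$ and $Y$ independent. Put
$$\chi_1=c_\rho\big\{\arctan X^1-\mathbb E_\nu[\arctan X^1\mid X^2,X^3,\dots]\big\},\qquad\chi_2=3(Y-y)/a^2,$$
where $c_\rho$ is chosen so that $\mathbb E_\nu[X^1\chi_1]=1$.

The constant $c_\rho$ is bounded. Indeed, the conditional covariance of $X^1$ and $\arctan X^1$ is nonnegative. It equals a fixed positive number on the event $L|X^2-x^2|^{b_1}>\rho$, whose probability tends to one. Both functions are centred under $\nu$. Also $\mathbb E_\nu[Y\chi_2]=1$ and $\mathbb E_\nu[Y\chi_1]=\mathbb E_\nu[X^1\chi_2]=0$.

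Take the following mutually independent hidden variables.

- For $k\in\mathbb Z$, the variable $\zeta_k$ is blank with probability $1-p$. Otherwise it is drawn from $\pi_\pm(\,\cdot\mid R\le\rho)$.
- For $i<k<i+m$, the vector $\xi_{ik}$ is uniform on $\{-1,1\}^2$.

Set
$$A=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\eta_i=\sqrt\delta\Big(\sum_{i<k<i+m}\xi_{ik}+\sum_{i-m<k<i}A\xi_{ki}\Big).$$
Then $\|\eta_i\|_1\le4m\sqrt\delta\to0$.

Call $i$ *covered* if some $\zeta_k$ with $i-m<k\le i$ is not blank. Given the hidden variables, let the $Z_i$ be independent, with laws $\nu_i$ defined as follows. If $i$ is covered, $\nu_i$ is $\pi_\pm$ conditioned on the cell of the latest such $\zeta_k$. Otherwise,
$$d\nu_i=(1+\eta_i^1\chi_1+\eta_i^2\chi_2)\,d\nu,$$
which is a probability law for small $\rho$. The sequence is strictly stationary. Its marginal law is $\pi_\pm$, because $i$ is covered with probability $G$ and $\mathbb E\eta_i=0$.

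*Step 3: quasi-association.* Let $f$ be a function of $(X^1,\dots,X^d,Y)$ that is $1$-Lipschitz for the $\ell^1$ norm. We first show that, uniformly in $d$,
$$\Big|\int f\chi_1\,d\nu\Big|\le1,\qquad\Big|\int f\chi_2\,d\nu\Big|\le1,\qquad\Big|\int f\,d\nu_i-\int f\,d\nu\Big|\le C\sqrt\Lambda.\tag{7}$$

The functions $X^1\pm f$ are nondecreasing in $X^1$. Chebyshev's association inequality, conditionally on the other coordinates, gives $\mathbb E_\nu[(X^1\pm f)\chi_1]\ge0$. This is the first bound, and the second is proved in the same way.

For the third, $f(X,y)$ under $\mu$ is a function of a standard Gaussian vector, with Euclidean Lipschitz constant at most $(\mathbb E\|X\|^2)^{1/2}$. Gaussian concentration gives
$$\mathbb E_\mu e^{\tau(f(X,y)-\mathbb E_\mu f(X,y))}\le e^{\tau^2\mathbb E\|X\|^2/2}.$$
The $X$-marginals of $\nu_i$ and $\nu$ have density at most $6G^{-2}$ with respect to $\mu$. By Jensen's inequality with $\tau=\pm\sqrt\Lambda$, they shift the mean of $f(X,y)$ by at most $C\sqrt\Lambda$. Since $|Y-y|\le a$, (7) follows.

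Now take disjoint finite $I,J$ and $1$-Lipschitz functions $f(V_I)$ and $g(V_J)$. Let $D$ be the number of pairs in $I\times J$ at distance less than $m$. Let $\bar f,\bar g$ be the conditional expectations given the hidden variables. Then $\mathrm{Cov}(f,g)=\mathrm{Cov}(\bar f,\bar g)$. Reveal the finitely many relevant hidden variables one at a time, the $\zeta_k$ first. The covariance is the sum of the expected products of the two martingale increments.

A variable $\xi_{ik}$ contributes only if one of its indices is in $I$ and the other is in $J$. The law $\nu_i$ is affine in $\eta_i$. By (7), the two increments are therefore $\sqrt\delta\,\mathbf u^{\top}\xi_{ik}$ and $\sqrt\delta\,\mathbf v^{\top}A\xi_{ik}$, where $\mathbf u,\mathbf v\in[-1,1]^2$ depend only on variables already revealed. The contribution is at most $2\delta$ in absolute value, because
$$|\mathbf v^{\top}A\mathbf u|\le|u_1+u_2|+|u_1-u_2|\le2.$$

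Next, put $I_k=I\cap[k,k+m)$ and $J_k=J\cap[k,k+m)$. By (7), replacing $\zeta_k$ by a blank changes $\bar f$ by at most $C\sqrt\Lambda\,|I_k|$, and only on an event of probability $p$. The corresponding increment thus has $L^2$ norm at most $C\sqrt{p\Lambda}\,|I_k|$, and likewise for $\bar g$. Together the $\zeta_k$ contribute at most
$$Cp\Lambda\sum_k|I_k||J_k|\le Cpm\Lambda D=o(\delta)D.$$
Consequently $|\mathrm{Cov}(f,g)|\le3\delta D$ for small $\rho$, uniformly in $d,I,J,f,g$.

Apply the same decomposition to the coordinate functions. For $0<|i-k|<m$, the cross-covariance matrix of $(X_i^1,Y_i)$ and $(X_k^1,Y_k)$ is
$$\delta A\,\mathbb P(i\text{ and }k\text{ are uncovered})+o(\delta)=\delta A+o(\delta).$$
The absolute values of its entries sum to $(4+o(1))\delta\ge3\delta$. This proves quasi-association.

*Step 4: decay of the covariances.* If $|i-k|\ge m$, then $Z_i$ and $Z_k$ are independent. Let $W_i$ be the difference between the mean vectors of $\nu_i$ and $\nu$. Apply (7) to signed sums of coordinates. It gives $\|W_i\|_1\le C\sqrt\Lambda$ always, and $\|W_i\|_1\le4m\sqrt\delta$ when $i$ is uncovered. For $i\ne k$, the cross-covariances of $Z_i,Z_k$ are those of $W_i,W_k$. Hence
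$$\lambda_{ik}\le2\,\mathbb E\|W_i\|_1^2\le C(G\Lambda+m^2\delta)\le CG\Lambda^4.$$
For $1\le k<m$ and small $\rho$, it follows that $\lambda_k\le CG\Lambda^5\le G\Lambda^6\le e^{-\alpha m}$. Thus (A3) holds.

*Step 5: the information in the sample.* At covered sites, replace $\pi_\pm$ conditioned on a cell by $\pi_0$ conditioned on that cell. The total variation distance between these laws is at most $C$ times the width of the shell, measured in $R$. The shells are equally likely and their widths sum to $\rho$. So the law of the sample changes by at most $CnG^2$, which tends to zero.

The modified sample is obtained from $(\zeta_k)_{2-m\le k\le n}$ by a Markov kernel that does not depend on the sign. Step 1 applies to these independent variables, since
$$(n+m-1)\,p\,\mathbb E[\gamma^2\mid R\le\rho]\sim\frac n{2mN(\rho)}\to\frac u2.$$
Both integrals in the lemma can only increase under a Markov kernel, and both are uniformly continuous in total variation. ∎

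**Proof of Lemma 4.3.** Write $K_t=K_{t,1}$. By Lemma 4.1(a), for each fixed $t\ge0$,
$$\mathbb EK_t\sim e^{-t}G,\qquad\mathbb EK_t^2\sim2e^{-t}G,\qquad\mathbb E[K_tU_1]\sim(2+t)e^{-t}G.$$
By (A2), $|\mathbb E[H_1\mid X_1]-\theta|\le R_1+Lw^2$ on $\{R_1\le r\}$. Therefore $\theta_t=\mathbb E[K_tH_1]/\mathbb EK_t$ satisfies
$$|\theta_t-\theta|\le r-(2+t+o(1))\,w.\tag{8}$$

Put $\bar K_t=GK_t/\mathbb EK_t$ and $\psi_t=\bar K_t(H_1-\theta_t)$. Both are admissible. For the Lipschitz bound, note that $K_t$ is constant on $\{R\le r/2\}$, because $\omega w=o(r)$. Since $\mathrm{Var}(H_1\mid X_1)\le\frac14$, we may take $\sigma^2=\frac12$ for $\psi_0$. Moreover,
$$\frac{\tilde F_t-\theta_t}w=\frac{S(\psi_t)}{D_t}\quad\text{if }D_t>0,\qquad\text{where }D_t=1+wS(\bar K_t).\tag{9}$$
By Lemma 5.1(c) and $w\log n\to0$, we have $D_t\to1$ in probability and $\mathbb P(D_t<\frac12)\le Cn^{-3}$.

For (a) and (b), it suffices to treat an arbitrary sequence of laws in $\mathcal P_j$, and we may pass to subsequences.

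(a) By (9) and Lemma 5.1, we may assume that $(\tilde F_0-\theta_0)/w\Rightarrow\mathcal N(0,v)$ with $v\le2/u$. Suppose that $\theta_0\ge\theta$, the other case being symmetric. A downward miss has vanishing probability, since $\varepsilon/w\to\infty$. By (8), an upward miss requires $(\tilde F_0-\theta_0)/w\ge2-o(1)$. Its limiting probability is at most $\Phi(-\sqrt{2u})$.

(b) Here $n=N_j(r)$, and $(\varepsilon-r)/w\to z$ by Lemma 4.1(b). We may assume that the quadratics $\beta\mapsto v_n((1-\beta)\psi_0+\beta\psi_t)$ converge to a convex quadratic $v(\beta)$. By Lemma 5.1(a), $v(0)\le2$.

For $s\in\{0,t\}$, on the event $D_s>0$,
$$D_s\hat B_{s,I}=B_I(\psi_s)-(\tilde F_s-\theta_s)\Big(B_I(\bar K_s)+\frac{|I|}{nw}\Big).$$
We have $\tilde F_s-\theta_s\to0$ in probability and $\sum_I(|I|/(nw))^2\le\ell/(nw^2)\to0$. Lemma 5.1(b) then gives $\hat v(\beta)\to v(\beta)$ in probability. The convergence is uniform on $[0,1]$, since these functions are quadratics.

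Let $\beta_*=\sup\{\beta\in[0,1]:v(\beta)\le v_t\}$. As $v$ is convex and $v(0)<v_t$, we have $v<v_t$ on $[0,\beta_*)$ and $v>v_t$ on $(\beta_*,1]$. Hence $\hat\beta\to\beta_*$ in probability, and
$$T_n^{(t)}-\theta=\hat b+w\,\Xi,\qquad\hat b=(1-\hat\beta)(\theta_0-\theta)+\hat\beta(\theta_t-\theta),\qquad\Xi\Rightarrow\mathcal N(0,v(\beta_*)).$$

Along a further subsequence, $\hat b/r$ converges in probability to a constant, which by symmetry we take to be nonnegative. A downward miss then has vanishing probability. By (8), an upward miss requires
$$\Xi\ge z+2+\beta_*t-o_P(1).$$
If $v(\beta_*)=v_t$, the limiting probability is at most $\Phi(-(z+2)/\sqrt{v_t})$. Otherwise $\beta_*=1$ and $v(1)<v_t$, and the same bound holds whenever $z+2+t>0$.

(c) Now $r=r_n\le\varepsilon$. Put $z=(\varepsilon-r)/w$. If $T_n^{(t)}$ misses, so does $\tilde F_0$ or $\tilde F_t$. By (8), (9) and Lemma 5.1(c),
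$$q_n(\varepsilon)\le C(e^{-4z}+n^{-3}).$$
Lemma 4.1(c) gives $e^{-4z}\le e^4(N_j(\varepsilon)/n)^2$, which completes the proof. ∎

**Proof of Proposition 3.1.** In both cases, $G$ is equivalent at zero to a positive, nondecreasing, log-concave function $\tilde G$ with $\tilde G(0+)=0$. For $b_1=1$, take $\tilde G=G$, since Gaussian measures are log-concave. For a Cameron–Martin point $x$, the ratio $\phi_x(h)/\phi_0(h)$ has a finite positive limit (see Li and Shao, 2001). The function $s\mapsto\phi_0(e^s)$ is log-concave by the theorem of Cordero-Erausquin, Fradelizi, and Maurey (2004) on dilates of symmetric convex sets, applied to finite-dimensional projections. Hence $r\mapsto\phi_0((r/L)^{1/b_1})$ is log-concave.

Let $1/w$ be the right derivative of $\log\tilde G$. Near zero, $w$ is positive and nondecreasing, and it tends to zero. Concavity gives
$$\limsup_{r\to0}G(r+tw)/G(r)\le e^t\qquad\text{for all }t\in\mathbb R.\tag{10}$$

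Fix an integer $k\ge1$, and put $W=\sum_{l>2k}(X^l-x^l)^2$. The first $2k$ coordinates have a continuous positive density and are independent of $W$. Therefore, for a constant $c_k>0$,
$$G(r)\sim c_k\Psi(r)^k,\qquad\Psi(r)=\big\|\big((r_+/L)^{2/b_1}-W\big)_+\big\|_{L^k}.$$
The function $\Psi$ is convex on $\mathbb R$, so $\Psi(r+tw)\ge2\Psi(r)-\Psi(r-tw)$. With (10), this gives, for large $k$,
$$\liminf_{r\to0}G(r+tw)/G(r)\ge(2-e^{-t/k})^k.$$
The right side tends to $e^t$ as $k\to\infty$. Finally, the limit is positive for every negative $t$, which forces $w(r)=o(r)$. ∎

**Proof of Proposition 4.1.** Take independent observations with law $\pi_0$. Let $\rho=\kappa\varepsilon/2$ and $r=Lh_K^{b_1}$, and consider $N(\rho)/2\le n\le N(\rho)$. If $r\ge\rho/2$, the bandwidth condition gives $nG(r)=o(\rho^{-2})$. If $r<\rho/2$, Lemma 4.1(a) gives
$$nG(r)\le Cw(\rho)^{-2}e^{-\rho/(4w(\rho))}=o(\rho^{-2}).$$
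So the number $k$ of observations in the ball tends to infinity in probability, and it is $o_P(\varepsilon^{-2})$.

Given the covariates, (1) is an average of $k$ independent bounded variables, with comparable weights and with variances tending to $\frac14$. It is asymptotically normal, with a standard deviation of order $k^{-1/2}$, which is much larger than $\varepsilon$. Its probability of a miss therefore tends to one, uniformly over this range of $n$.

The series is thus at least $N(\rho)/3$ for small $\varepsilon$. By Lemma 4.1(b) and $w(r)=o(r)$, we have $N(\rho)/N(2\rho)\to\infty$, and the result follows. ∎

## 6. Conclusion

For Gamma-varying designs and Hölder exponents at most one, almost complete convergence can be sharpened to an exact minimax equivalent of the error series. Under the joint small ball condition, quasi-association with exponential decay costs nothing at this precision. Without that condition, for Gaussian covariates, it costs exactly the factor $\alpha^{-1}\log N(\varepsilon)$.

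Two limitations remain. The estimators use the small ball function and the Hölder parameters, and also $\alpha$ in Theorem 4.2. The constant $1/e$ is proved for $Q_j$, where the worst law may change with $n$. For $M_j$ and estimators that do not depend on $\varepsilon$, our results only place the optimal constant between $1/4$ and $1/e$.
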